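# THE LOCATION SHIFT OF A KERNEL DENSITY ESTIMATOR: A SHARP BANDWIDTH THRESHOLD FOR SMOOTH UNIMODAL KERNELS, AND ITERATED LOGARITHM LAWS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n$ be a kernel estimator, with bandwidth $h_n\to0$, of a square integrable density $f$, and let $a_n$ minimize $\int|f_n(x)-f(x-a)|^2dx$. Suppose that $nh_n\to\infty$ and that the kernel is an even Schwartz density, strictly unimodal on its support, with a nondegenerate mode. We prove that $a_n$ is asymptotically normal for **every** such $f$ if and only if the kernel is positive definite and $\liminf n^{7/16}h_n>0$. Under these conditions we also determine the almost sure upper limit of $a_n\sqrt{n/(2\log\log n)}$ for every $f$. It is always finite, and it vanishes exactly when $f$ has no square integrable weak derivative. When $f$ has such a derivative, we obtain the central limit theorem and the law of the iterated logarithm for a much wider class of kernels and for every sequence $h_n\to0$, after centring if the kernel is asymmetric.

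## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f\in L^2(\mathbf R)$ with characteristic function $\varphi$, and consider the estimator

$$f_n(x)=\frac1n\sum_{j=1}^nK_n(x-X_j).\tag{1.1}$$

Usually $K_n=K_{h_n}$, where $K_h(y)=h^{-1}K(y/h)$. The location shift $a_n$ is any measurable global minimizer of

$$\mathrm{ISE}_n(a)=\int|f_n(x)-f(x-a)|^2dx .\tag{1.2}$$

For square integrable kernels, $f\in L^2$ is exactly the condition that makes (1.2) finite. Write $\mathrm{DISE}_n(a)=\mathrm{ISE}_n(a)-\mathrm{ISE}_n(0)$, $T_n=n^{-1}\log\log n$, and

$$J=\frac1{2\pi}\int t^2|\varphi(t)|^2dt\in(0,\infty].$$

Thus $J<\infty$ means that $f$ belongs to the Sobolev space $H^1$. In that case $J=\int f'^2$, and we put $V=\int f'^2f$ and $\sigma=\sqrt V/J>0$. If $J=\infty$, we put $\sigma=0$.

Takeuchi [15] studied $a_n$, following Blackman [3] and Heathcote [10]. For even kernels he proved $\sqrt n\,a_n\to N(0,\sigma^2)$, assuming $\int t^2|\varphi|<\infty$ and a bias condition which, for the normal kernel, forces $h_n=o(n^{-1/4})$. His main theorems [15, Theorems 3.1 and 3.2] assume $\int|t|^3|\varphi|<\infty$ and a tail condition on $\varphi$ with a parameter $\mu>2$. They bound both $a_n$ and $\mathrm{DISE}_n(a_n)$ almost surely by

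$$O\Big(T_n^{\frac14\left(1-\frac1{\mu-1}\right)}+h_n^{1/2}\Big).\tag{1.3}$$

One may also regard $a_n$ as the error of a minimum distance estimator of location. Cao, Cuevas and Fraiman [5] studied such estimators based on density estimates. The unsmoothed $L^2$ method, whose asymptotic variance is again $\sigma^2$, was developed for regular models by Hjort [11] and Basu et al. [2]. Arcones [1] and He and Wang [9] proved iterated logarithm laws for M-estimators with a fixed criterion. Gupta et al. [8] gave finite-sample bounds for a smoothed likelihood estimator of location under an arbitrary density. We know of no earlier limit theorem for $a_n$ that covers all square integrable densities.

In Section 2 we prove such a theorem for the kernels described in the abstract, and show that its conditions on kernel and bandwidth are necessary (Theorem 2.1). The density may be discontinuous or unbounded. In Section 3 we replace (1.3) by an exact law of the iterated logarithm, under weaker hypotheses than those of [15] (Theorem 3.1). For the positive definite kernels of Section 2 and $h_n\ge n^{-\beta}$, $\beta<1/2$, we then extend the law for $a_n$ to every $f\in L^2$ (Theorem 3.2). Section 4 contains examples.

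## 2. Asymptotic Normality for All Square Integrable Densities

We write $\|\cdot\|$ for the $L^2$ norm, $Pu=\int uf$, and $P_nu=n^{-1}\sum_{j\le n}u(X_j)$. The true and empirical distribution functions are $F$ and $F_n$. Positive constants $c,C$ may depend on $f$ and $K$, but not on $n$ or $h$.

Minimizing (1.2) is the same as maximizing $M_n(a)=\int f_n(x)f(x-a)dx$, and

$$\mathrm{DISE}_n(a)=-2\{M_n(a)-M_n(0)\}.$$

The function $M_n$ is continuous, vanishes at infinity and has integral $\int K_n$. Hence it attains a positive maximum when $\int K_n>0$. Put

$$R_n=EM_n,\qquad Z_n=M_n-R_n,\qquad D(a)=R_n(0)-R_n(a).$$

Then $R_n=K_n*R$, where $R(a)=\int f(x)f(x-a)dx$. The function $R$ is continuous and vanishes at infinity. Its only maximizer is $0$, since $R(0)-R(a)=\frac12\|f-f(\cdot-a)\|^2$.

Throughout this section $K_n=K_h$, $h=h_n\to0$, and the following holds.

**(K)** $K$ is an even probability density in the Schwartz class, $\kappa=-K''(0)>0$, and $K'(y)<0$ whenever $y>0$ and $K(y)>0$.

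By rescaling $K$ and $h$, we may assume $K(2)>0$. Let $k$ be the characteristic function of $K$, so that positive definiteness of $K$ means $k\ge0$. For $0<h\le1$ define

$$g_h=K_h*f,\qquad J_h=\frac1{2\pi}\int t^2k(ht)|\varphi(t)|^2dt,\qquad V_h=\int g_h'^2f,\qquad q_h=\frac1h\sup_x\int_x^{x+h}f .$$

Then $M_n(a)=P_ng_h(\cdot-a)$. The function $R_n$ is even, $Pg_h'=0$, and

$$D(a)=\frac1{2\pi}\int(1-\cos at)\,k(ht)|\varphi(t)|^2dt.\tag{2.1}$$

Dividing the line into intervals of length $h$ gives

$$c\le q_h\le h^{-1},\qquad\|g_h^{(i)}\|_\infty\le Cq_hh^{-i}\quad(0\le i\le3).\tag{2.2}$$

Every $u\in H^1$ satisfies $\|u\|_\infty^2\le\|u\|\|u'\|$ and

$$u(x)=\int_0^1\{u(x+hv)-h(1-v)u'(x+hv)\}dv.\tag{2.3}$$

If $\vartheta$ is uniform on $[0,1]$ and independent of $X_1$, the density of $X_1+h\vartheta$ is at most $q_h$. Therefore

$$Pu^2\le2q_h(\|u\|^2+h^2\|u'\|^2).\tag{2.4}$$

If $k\ge0$, then $J_h\to J$ as $h\to0$, by Fatou's lemma and $k\le1$. In that case we also have

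$$\|g_h'\|^2+h^2\|g_h''\|^2\le CJ_h,\qquad q_h^4\le CJ_h.\tag{2.5}$$

The first bound follows from Parseval's identity and $(1+s^2)k(s)^2\le Ck(s)$. The second follows from $K(1)q_h\le\|g_h\|_\infty\le(\|f\|\|g_h'\|)^{1/2}$.

The first two lemmas give the sufficiency part of Theorem 2.1.

**LEMMA 2.1.** *Suppose that $k\ge0$ and that, for some $\beta<1/2$, $h_n\ge n^{-\beta}$ for all large $n$. Then, for every density $f\in L^2$, almost surely,*

$$a_n=-(1+o(1))\frac{P_ng_h'}{J_h},\qquad\mathrm{DISE}_n(a_n)=-(1+o(1))J_ha_n^2 .$$

PROOF. Write $g=g_h$, $q=q_h$ and $\Delta_a=g(\cdot-a)-g$. Parseval's identity gives $\|\Delta_a\|^2+h^2\|\Delta_a'\|^2\le CD(a)$. Hence

$$P\Delta_a=-D(a),\qquad P\Delta_a^2\le CqD(a),\qquad\|\Delta_a\|_\infty\le Cq.$$

By Bernstein's inequality,

$$\Pr\{M_n(a)-M_n(0)\ge-D(a)/2\}\le\exp\{-cnD(a)/q\}.\tag{2.6}$$

We next bound $D$ from below. Restricting (2.1) to a fixed small interval about $t=0$ gives $D(a)\ge c\min(a^2,1)$.

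For $0<|a|\le1$, let $u(x)=\int_0^1g(x-av)dv$. Then $\|u\|\le\|f\|$ and $u'=-\Delta_a/a$. If $x$ lies in an interval of length $h$ and mass $hq$, then $g(x-av)\ge K(2)q$ whenever $|av|\le h$. Consequently

$$cq^4\min(1,h/|a|)^4\le\|u\|_\infty^4\le CD(a)/a^2 .$$

The geometric mean of the two lower bounds for $D$ gives

$$D(a)\ge cq^2\min(a^2,h^2),\qquad|a|\le1.\tag{2.7}$$

Fix $\beta'\in(\beta,1/2)$ and put $r=n^{-\beta'}$. On $r\le|a|\le1$, both $D(a)$ and $D(a)/q$ are at least $cr^2$. Apply (2.6) on a grid of mesh $n^{-3}$ in this set. By (2.2), $M_n$ has Lipschitz constant at most $Cn$. The Borel–Cantelli lemma thus shows that, almost surely for large $n$, $M_n(a)<M_n(0)$ throughout the set. The same holds on $|a|>1$, where $D\ge c$, because

$$\|Z_n\|_\infty\le\|g'\|_1\|F_n-F\|_\infty=O(T_n^{1/2}/h)\to0\quad\text{a.s.}$$

Hence $|a_n|<r$ eventually.

For $|a|\le r$, split the integral in

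$$R_n''(a)+J_h=\frac1{2\pi}\int t^2(1-\cos at)k(ht)|\varphi(t)|^2dt$$

at $|t|=(rh)^{-1/2}$. This gives

$$|R_n''(a)+J_h|\le\frac r{2h}J_h+Ch^{-2}\sup_{s^2\ge h/r}s^2k(s)=o(J_h),$$

since $h/r\ge n^{\beta'-\beta}$ and $k$ decreases rapidly.

By (2.4) and (2.5), together with $h^2\|g'''\|^2\le Ch^{-2}J_h$ (again from Parseval's identity), we have $Pg''(\cdot-a)^2\le Cqh^{-2}J_h$. Also $\|g''\|_\infty\le Cqh^{-2}$ and $J_h/q\ge c$. Bernstein's inequality now gives, for each $\epsilon>0$,

$$\Pr\{|Z_n''(a)|>\epsilon J_h\}\le2\exp(-c_\epsilon nh^2).$$

Since $\|g'''\|_\infty\le Cn^2$, the grid argument applies again. We conclude that

$$\sup_{|a|\le r}|M_n''(a)/J_h+1|\to0\quad\text{a.s.}$$

Both assertions follow from Taylor's formula, as $M_n'(a_n)=0$ and $M_n'(0)=-P_ng'$. ∎

The Lindeberg condition for $P_ng_h'$ is not automatic, because $g_h'$ may be large only where $f$ has very little mass. The next lemma limits this effect.

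**LEMMA 2.2.** *For every density $f\in L^2$, as $h\to0$,*

$$\liminf V_h>0,\qquad\|g_h'\|_\infty^2/V_h=o(h^{-16/7}).$$

PROOF. We use the analogue of the pressure in a one-dimensional particle system,

$$p(z)=\int_{-\infty}^zg_h'f=\iint_{y<z<x}|K_h'(x-y)|f(x)f(y)\,dx\,dy\le\sqrt{V_h}.\tag{2.8}$$

The second equality holds because $K'$ is odd, so that pairs with $x,y<z$ cancel. Choose $A$ such that $f_A=f1_{[-A,A]}$ is nonzero. Then

$$2A\sqrt{V_h}\ge\int_{-A}^Ap\ge\int_0^\infty v|K'(v)|\int f_A(y)f_A(y+hv)\,dy\,dv\longrightarrow\tfrac12\|f_A\|^2 .$$

This proves the first assertion.

Put $m=hq_h$ and $\eta=\sup_x\int_x^{x+h}f^2$, and note that $\eta\to0$. Choose $b\ge1$ such that $K(b)>0$ and

$$\sum_{i\in\mathbf Z}\ \sup_{y\in[i,i+1]}|K''(y)|1_{\{|y|\ge b\}}\le\kappa/16 .$$

If $K$ has compact support, this is achieved by taking $b$ near the endpoint of the support. Next choose $\epsilon\le1/3$, the reciprocal of an integer, such that $K(b+2\epsilon)>0$ and $K''\le-\kappa/2$ on $[-3\epsilon,3\epsilon]$. Let $\tau=\kappa/(16\|K''\|_\infty)$.

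An interval of length $h$ and mass $m$ contains an interval $I$ of length $\epsilon h$ and mass at least $\epsilon m$. Let $I^*$ be the concentric interval of length $3\epsilon h$. Let $I_-$ and $I_+$ be the intervals of length $bh$ adjoining $I^*$. We distinguish two cases.

*Case 1: $I_-\cup I_+$ has mass at least $\tau m$.* One of these two intervals has mass at least $\tau m/2$. Take $z$ between it and $I$ in (2.8). Since $|K'|$ is bounded below on $[\epsilon,b+2\epsilon]$, we obtain $\sqrt{V_h}\ge cm^2/h^2=cq_h^2$. By (2.2), $\|g_h'\|_\infty^2/V_h\le Ch^{-2}$.

*Case 2: $I_-\cup I_+$ has mass less than $\tau m$.* The set $I_-\cup I^*\cup I_+$ contains the original interval, so $I^*$ has mass at least $m/2$. For $x\in I^*$, integrating separately over $I^*$, over $I_-\cup I_+$ and over the rest gives

$$h^3g_h''(x)=\int K''\Big(\frac{x-y}h\Big)f(y)dy\le-\frac{\kappa m}4+\frac{\kappa m}{16}+\frac{\kappa m}{16}=-\frac{\kappa m}8 .$$

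If $x_1$ minimizes $|g_h'|$ on $I^*$, it follows that $|g_h'(x)|\ge\kappa m|x-x_1|/(8h^3)$ on $I^*$. Put $w=m^2/(32\eta)$. By the Cauchy–Schwarz inequality, $I^*\cap[x_1-w,x_1+w]$ has mass at most $\sqrt{2w\eta}=m/4$. Hence

$$V_h\ge\frac m4\Big(\frac{\kappa mw}{8h^3}\Big)^2=\frac{cm^7}{h^6\eta^2}.$$

Since $V_h\ge c$, we have $V_h\ge cV_h^{2/7}\ge cm^2h^{-12/7}\eta^{-4/7}$. As $\|g_h'\|_\infty^2\le Cm^2h^{-4}$, this yields

$$\|g_h'\|_\infty^2/V_h\le C\eta^{4/7}h^{-16/7}.\qquad∎$$

We turn to necessity. Let $\mathcal D$ be the set of square integrable densities, which is complete under the norm $\|\cdot\|_1+\|\cdot\|$. In the next two lemmas, $f_0\in C_c^\infty$ is a density. Both the sample and (1.2) are formed from densities $f^{(n)}\to f_0$ in $\mathcal D$, and constants may depend on $f_0$.

If $nh\to\infty$, the bound $E\|f_n-Ef_n\|^2\le\|K\|^2/(nh)$ shows that $\|f_n-f_0\|\to0$ in probability. Then $M_n$ converges uniformly in probability to the function $R$ of $f_0$, so that $a_n=o_p(1)$. We shall arrange that

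$$a_n/s_n=W_n+o_p(1),\tag{2.9}$$

where $s_n>0$ are constants and $W_n$ is integer valued and does not depend on the choice of minimizer.

**LEMMA 2.3.** *Suppose that $nh\to\infty$ and $nh^{16/7}\to0$ along a subsequence. For every $f_0$ there are $f^{(n)}\to f_0$ such that, along this subsequence, (2.9) holds and $W_n$ converges in law to the difference of two independent Poisson variables of mean $1$.*

PROOF. Translating the density does not change the law of $a_n$, so assume that $f_0$ is supported in $[2,\infty)$. Put $m=\delta(h^2/n)^{1/5}$ and $w=m^2/\delta$. Let $\delta=\delta_n\to0$ so slowly that

$$\frac m{\sqrt n\,h^2}\to\infty,\qquad\frac{\sqrt n\,m^2}h\to\infty,\qquad nm\to\infty.\tag{2.10}$$

This is possible because, for $\delta=1$, these quantities equal $(nh^{16/7})^{-7/10}$, $n^{1/10}h^{-1/5}$ and $(n^2h)^{2/5}$. Observe that $nmw^2/h^2=\delta^3$, so $w=o(h)$. Also $m^2/h^3\to\infty$.

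Define $f^{(n)}=(1-m-2/n)f_0+\psi$, where

$$\psi=\frac m{2w}1_{[-w,w]}+\frac121_{[h-1/n,\,h+1/n]}+\frac121_{[-h-1/n,\,-h+1/n]}.$$

Then $\|\psi\|_1\to0$ and, for large $n$, $\|\psi\|^2=\delta/2+1/n\to0$. Let $N_0,N_+,N_-$ count the observations in the three intervals. Then $N_0/(nm)\to1$ in probability, and $(N_+,N_-)$ converges in law to a pair of independent Poisson variables of mean $1$.

Write $M_n=M^0+M^1$, where $M^1(a)=P_n(K_h*\psi)(\cdot-a)$, and restrict attention to $|a|\le1$. The supports of $f_0$ and $\psi$ remain separated after such a shift. So the contribution of observations from either component to the criterion of the other is $O(n^{-N})$ for every $N$, as are its first two derivatives. Here we use $h\le n^{-7/16}$ and the rapid decrease of $K$.

With $R$ formed from $f_0$, we have $K_h*R=R+O(h^2)$ uniformly, and $(K_h*R)'(0)=0$. Moreover $\|M^0-EM^0\|_\infty\le\|f_0'\|_1\|F_n-F\|_\infty$. Hence

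$$\sup_{|a|\le1}\{M^0(a)-M^0(0)\}=O_p(n^{-1/2}),\qquad(M^0)'(0)=O_p(n^{-1/2}),\qquad\|(M^0)''\|_\infty\le C.\tag{2.11}$$

Next, $(K_h*\psi)(x)=(m/h)\tilde K(x/h)$, where $\tilde K$ is even and converges to $K$ uniformly, together with every derivative. Therefore $(h/m^2)M^1(hv)-K(v)$ and its first two derivatives in $v$ tend to zero in probability, uniformly on $|v|\le1/h$. By (2.10) and (2.11), $a_n/h=o_p(1)$, and

$$M_n''(a)=-(\kappa+o_p(1))m^2/h^3\quad\text{uniformly on }|a|\le|a_n|.$$

Finally, $(M^1)'(0)=-m(nh^2)^{-1}\sum_j\tilde K'(X_j/h)$. The part of this sum coming from $[-w,w]$ has mean zero and variance at most $Cnm(w/h)^2=C\delta^3$. Using (2.10) and (2.11) once more, we get

$$M_n'(0)=\frac m{nh^2}\big\{|K'(1)|(N_+-N_-)+o_p(1)\big\}.$$

Thus (2.9) holds with $W_n=N_+-N_-$ and $s_n=|K'(1)|h/(\kappa nm)$. ∎

**LEMMA 2.4.** *Suppose that $nh^2\to\infty$ and $k(t_0)<0$ for some $t_0>0$. For every $f_0$ there are $f^{(n)}\to f_0$ such that (2.9) holds and $W_n$ converges in law to the uniform distribution on $\{-1,1\}$.*

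PROOF. Fix $\lambda$ so large that $B=\frac12\lambda^2|k(t_0)|\|f_0\|^2$ satisfies $Bt_0^2>\|f_0'\|^2$. For large $n$ put

$$f^{(n)}(x)=\gamma_nf_0(x)\{1+\lambda h\cos(t_0x/h)\},$$

where $\gamma_n\to1$ is the normalizing constant. The characteristic function $\varphi_0$ of $f_0$ decreases rapidly. So (2.1) gives, uniformly in $a$,

$$\frac{2\pi D(a)}{\gamma_n^2}=\int(1-\cos at)k(ht)|\varphi_0(t)|^2dt+\frac{\lambda^2h^2}2\int\Big\{1-\cos\Big(at+\frac{at_0}h\Big)\Big\}k(t_0+ht)|\varphi_0(t)|^2dt+o(h^2).$$

Replacing $k(ht)$ by $1$ in the first integral causes an error $o(1)\min(a^2,1)$. Hence $D(a)\ge c\min(a^2,1)-Ch^2$ and, locally uniformly in $v$,

$$h^{-2}D(hv)\to d(v)=\tfrac12\|f_0'\|^2v^2-B(1-\cos t_0v).$$

On $(0,\pi/t_0]$, the function $d'(v)/v$ increases strictly from negative to positive values. Also $d(v)>d(\pi/t_0)$ for $v>\pi/t_0$. So $d$ has exactly two minimizers $\pm v_0$, with $v_0>0$.

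The densities $f^{(n)}$ are uniformly Lipschitz, so $EZ_n'(a)^2\le C/n$. Consequently

$$E\sup_a\frac{|Z_n(a)-Z_n(0)|}{a^2+h^2}\le\int\frac{E|Z_n'(s)|}{s^2+h^2}ds\le\frac C{\sqrt n\,h}\to0 .$$

It follows first that $a_n=O_p(h)$, and then that $|a_n|/h\to v_0$ in probability.

To find the sign of $a_n$, let $Y_n(v)=\sqrt n\,h^{-1}\{M_n(hv)-M_n(-hv)\}$. Since $R_n$ is even, $Y_n$ is centred and $EY_n'(v)^2\le C$. The Cauchy–Schwarz inequality then gives $Y_n(|a_n|/h)=Y_n(v_0)+o_p(1)$. Moreover $Y_n(v_0)=\sqrt nP_n\xi_n$, where, uniformly in $x$,

$$\xi_n(x)=-2v_0f_0'(x)+2\lambda k(t_0)\sin(t_0v_0)f_0(x)\sin(t_0x/h)+o(1).$$

By the Riemann–Lebesgue lemma, $P\xi_n^2$ has a limit, which is at least $4v_0^2\int f_0'^2f_0>0$. The $\xi_n$ are uniformly bounded, so $Y_n(v_0)$ has a nondegenerate centred normal limit. Since $a_n$ maximizes $M_n$, we have $a_nY_n(|a_n|/h)\ge0$. This proves (2.9) with $s_n=v_0h$ and $W_n=\operatorname{sign}Y_n(v_0)$. ∎

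We come to the main result.

**THEOREM 2.1.** *Assume (K), $h_n\to0$ and $nh_n\to\infty$. The following are equivalent.*

(i) *For every density $f\in L^2$ there are constants $\alpha_n>0$ and $\beta_n$ such that $(a_n-\beta_n)/\alpha_n\to N(0,1)$ in law.*

(ii) *$k\ge0$ and $\liminf n^{7/16}h_n>0$.*

*If (ii) holds, then for every density $f\in L^2$,*

$$\frac{\sqrt n\,J_{h_n}}{\sqrt{V_{h_n}}}\,a_n\to N(0,1),\qquad-\frac{nJ_{h_n}}{V_{h_n}}\,\mathrm{DISE}_n(a_n)\to\chi_1^2\quad\text{in law}.\tag{2.12}$$

*If (ii) fails, then for all $f$ in a dense $G_\delta$ subset of $\mathcal D$, no choice of minimizers and constants gives the convergence in (i).*

PROOF. Under (ii), Lemma 2.2 gives $\|g_h'\|_\infty^2/(nV_h)\to0$. By Lindeberg's theorem, $\sqrt{n/V_h}\,P_ng_h'\to N(0,1)$. Lemma 2.1 now gives (2.12), and hence (i).

If (ii) fails, then Lemma 2.3 or Lemma 2.4 applies. Let $\nu$ be the limit law in that lemma. It is nondegenerate, is carried by $\mathbf Z$, and does not depend on $f_0$. Let $G_N$ consist of the $f\in\mathcal D$ for which there are $n\ge N$ and $s>0$ such that

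$$\Pr\nolimits_f\{\text{every maximizer }a\text{ of }M_n\text{ has }|a/s-i|<1/N\}>\nu\{i\}-1/N$$

for all integers $|i|\le N$. Applying (2.9) to the smallest and largest maximizers shows that the closure of $G_N$ contains every density in $C_c^\infty$. So $G_N$ is dense.

The set $G_N$ is also open. Indeed, for a fixed sample, $M_n$ depends continuously on $f$ in the supremum norm, vanishes at infinity, and has a positive maximum. If all its maximizers lie in a given open set, this therefore remains true for nearby $f$. The law of the sample is continuous in $f$ in total variation. By Fatou's lemma, each probability above is lower semicontinuous in $f$.

By Baire's theorem, $\bigcap_NG_N$ is a dense $G_\delta$. For $f$ in this set, a subsequence of $a_n$, suitably scaled, converges in law to $\nu$. The convergence of types theorem excludes a normal limit. ∎

Suppose $k\ge0$. Then $V_h/J_h^2\to\sigma^2$ for every $f$. This is immediate when $J<\infty$. When $J=\infty$, it follows from the bound $V_h/J_h^2\le CJ_h^{-3/4}$, which is a consequence of (2.4) and (2.5). Thus the rate in (2.12) is faster than $n^{-1/2}$ exactly when $f\notin H^1$.

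## 3. Almost Sure Behaviour of $a_n$ and $\mathrm{ISE}_n(a_n)$

In this section (K) is assumed only where stated. We use the following consequence of the law of the iterated logarithm in Banach spaces (Kuelbs [12], Ledoux and Talagrand [13]). Let $S_n$ be the partial sums of i.i.d. centred random elements of a separable Banach space. Then

$$\sup_nn^{-1}E\|S_n\|^2\le A^2\quad\Longrightarrow\quad\limsup_n\frac{\|S_n\|}{\sqrt{2n\log\log n}}\le A\quad\text{a.s.}\tag{3.1}$$

For a locally integrable function $U$, put

$$\|U\|_*=\sup_{r>0}\frac1{2r}\int_{-r}^r|U(a)|da .$$

Let $\mathcal B$ be the closure of $C_c(\mathbf R)$ in this norm. It is a separable Banach space. If $H\ge0$ is even and nonincreasing on $[0,\infty)$, then writing $H$ as a mixture of indicators of symmetric intervals gives

$$\int H|U|\le\|H\|_1\|U\|_*.\tag{3.2}$$

For $u\in L^2$, define $U_n[u](a)=(P_n-P)u(\cdot-a)$. The next proof combines standard symmetrization, contraction and Poissonization arguments (see [14]) with the transference method of Calderón [4].

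**LEMMA 3.1.** *There is an absolute constant $C$ with the following properties.*

(i) *If $f$ is bounded and $u\in L^2$, then $U_n[u]\in\mathcal B$ a.s. and $nE\|U_n[u]\|_*^2\le C\|f\|_\infty\|u\|^2$.*

(ii) *For every density $f\in L^2$, every $u\in H^1$ and $0<h\le1$,*
$$nE\|U_n[u]\|_*^2\le Cq_h(\|u\|^2+h^2\|u'\|^2).$$

PROOF. Let $\varepsilon_j$ be independent random signs, and put $e_n=E\|\sum_{j\le n}\varepsilon_ju(X_j-\cdot)\|_*^2$. By symmetrization it suffices to bound $e_n/n$.

(i) The Hardy–Littlewood maximal theorem gives $E\|u(X_1-\cdot)\|_*^2\le C\|f\|_\infty\|u\|^2$. By approximation in $L^2$, this proves membership in $\mathcal B$ and allows us to assume $u\in C_c$.

Let $N$ be an independent Poisson variable of mean $n$. Since $e_n$ is nondecreasing and $\Pr(N\ge n)\ge1/2$, we have $e_n\le2Ee_N$. The points $X_1,\dots,X_N$ form a Poisson process of intensity $nf$. Add an independent Poisson process of intensity $n(\|f\|_\infty-f)$, also carrying random signs, and let $S(a)=\sum_x\varepsilon_xu(x-a)$ be the sum over all the points. Jensen's inequality gives $Ee_N\le E\|S\|_*^2$.

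The process $S$ is stationary, and $ES(0)^2=n\|f\|_\infty\|u\|^2$. Let $S_L^*(a)$ be its centred maximal function over radii at most $L$. By stationarity and the maximal theorem,

$$2L\,ES_L^*(0)^2=E\int_{-L}^L(S_L^*)^2\le CE\int_{-2L}^{2L}S^2=4CL\,ES(0)^2 .$$

Letting $L\to\infty$ proves $e_n\le Cn\|f\|_\infty\|u\|^2$.

(ii) Put $Y_j=X_j+h\vartheta_j$, with independent uniform $\vartheta_j$. By (2.3), Jensen's inequality and the contraction principle,

$$e_n\le2E\Big\|\sum_{j\le n}\varepsilon_ju(Y_j-\cdot)\Big\|_*^2+2h^2E\Big\|\sum_{j\le n}\varepsilon_ju'(Y_j-\cdot)\Big\|_*^2 .$$

The density of $Y_j$ is at most $q_h$, so the bound just proved applies. ∎

We first treat $f\in H^1$. The kernel may now be signed, asymmetric or discontinuous.

**THEOREM 3.1.** *Let $J<\infty$. Suppose that $K_n\in L^1\cap L^2$, that $\sup_n\|K_n\|_1<\infty$, and that $\varphi_{K_n}(t)=\int e^{ity}K_n(y)dy\to1$ for each $t$. For large $n$, the function $R_n$ has a unique maximizer $b_n$. It tends to $0$, and equals $0$ if $K_n$ is even. Put $a_n^*=-P_nf'/J$, and consider the expansions*

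$$a_n=b_n+a_n^*+o(\epsilon_n),\qquad\mathrm{DISE}_n(a_n)=-J(b_n+a_n^*)^2+o(\epsilon_n^2+b_n^2).\tag{3.3}$$

(a) *They hold in probability with $\epsilon_n=n^{-1/2}$. In particular, $\sqrt n(a_n-b_n)\to N(0,\sigma^2)$ in law.*

(b) *Let $K_n=K_{h_n}$, with any $h_n\to0$ and $\int|yK(y)|dy<\infty$. Assume either that $|K|$ has a bounded, even, integrable majorant that is nonincreasing on $[0,\infty)$, or that $\int|t\varphi(t)|dt<\infty$. Then $b_n=h_n\int yK(y)dy+o(h_n)$, the expansions (3.3) hold almost surely with $\epsilon_n=T_n^{1/2}$, and*

$$\limsup_n\frac{\pm(a_n-b_n)}{\sqrt{2T_n}}=\sigma\quad\text{a.s.}\tag{3.4}$$

*If in addition $K$ is even, then*

$$\liminf_n\frac{\mathrm{DISE}_n(a_n)}{T_n}=-\frac{2V}J\quad\text{a.s.}\tag{3.5}$$

PROOF. By Fourier inversion and dominated convergence, $R_n^{(i)}\to R^{(i)}$ uniformly for $i=0,1,2$. Since $R''(0)=-J$, the maximizer $b_n$ is unique for large $n$ and tends to $0$. If $K_n$ is even, then so is $R_n$, and $b_n=0$. In case (b),

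$$R_n'(0)=\int K(y)R'(-h_ny)dy=h_n\Big\{J\int yK(y)dy+o(1)\Big\}.$$

Together with $0=R_n'(b_n)=R_n'(0)-(J+o(1))b_n$, this gives the formula for $b_n$.

Replace $K_n$ by $K_n(\cdot+b_n)$. The criterion becomes $\tilde M_n=M_n(\cdot+b_n)$, and it is maximized at $\tilde a_n=a_n-b_n$. For the rest of the proof $K_n$ denotes the shifted kernel, which still satisfies the general hypotheses. In the majorant case, $b_n=O(h_n)$ implies $|K_n|\le H_{h_n}$ for a fixed integrable $H$ of the kind in (3.2).

The function $f$ is a uniform limit of functions in $C_c^\infty$. The Glivenko–Cantelli theorem therefore gives

$$\|Z_n\|_\infty\le\|K_n\|_1\|U_n[f]\|_\infty\to0\quad\text{a.s.}$$

Hence $\tilde a_n\to0$ a.s.

For $a\ne0$, define

$$A_{n,a}u(x)=\int_0^1\!\!\int K_n(y)u(x+y-av)\,dy\,dv,\qquad\rho_n[u](a)=(P_n-P)(A_{n,a}u-u),$$

and set $\rho_n[u](0)=0$. Since $Pf'=0$, every random sequence $\alpha_n\to0$ a.s. satisfies

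$$\tilde M_n(\alpha_n)-\tilde M_n(0)=-\alpha_n\{P_nf'+\rho_n[f'](\alpha_n)\}-\tfrac12(J+o(1))\alpha_n^2.\tag{3.6}$$

We claim that $\rho_n[f'](\alpha_n)=o(\epsilon_n)$, in probability in case (a) and almost surely in case (b).

First let $w(x)=\int e^{itx}\omega(t)dt$ with $\omega\in L^1$, and let $c_n$ be the empirical characteristic function. Then

$$\rho_n[w](\alpha_n)=\int(c_n-\varphi)(t)\Big\{\varphi_{K_n}(t)\int_0^1e^{-it\alpha_nv}dv-1\Big\}\omega(t)dt$$

whenever $\alpha_n\neq0$. In $L^2(|\omega|dt)$, the norm of $c_n-\varphi$ is $O_p(n^{-1/2})$, and it is $O(T_n^{1/2})$ a.s. by (3.1). The norm of the factor in braces tends to zero by dominated convergence. So the claim holds for $w$. If $\int|t\varphi|<\infty$, we may take $w=f'$, and the claim is proved.

In general, write $f'=w+u$ with $w\in C_c^\infty$ and $\|u\|\le\delta$. In case (a), put $u_n(x)=\int K_n(y)u(x+y)dy$. Then

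$$\sup_a|\rho_n[u](a)|\le2\|U_n[u_n]\|_*+|(P_n-P)u|.$$

By Lemma 3.1(i), the right side has mean square at most $C\delta^2/n$.

In the majorant case, the convolution kernel of $A_{n,a}$ is bounded in absolute value by $H_{h_n}*(|a|^{-1}1_{[-|a|,|a|]})$. This function is even, is nonincreasing on $[0,\infty)$, and has integral $2\|H\|_1$. By (3.2),

$$\sup_a|\rho_n[u](a)|\le2\|H\|_1\|U_n[u]\|_*+|(P_n-P)u|.$$

By Lemma 3.1(i) and (3.1), the right side is a.s. at most $C\delta T_n^{1/2}$ for large $n$. Letting $\delta\to0$ proves the claim in both cases.

Now $a_n^*=O(\epsilon_n)$, and (3.6) becomes

$$\tilde M_n(\alpha_n)-\tilde M_n(0)=\tfrac J2\{(a_n^*)^2-(\alpha_n-a_n^*)^2\}+o(\epsilon_n^2+\alpha_n^2).$$

The inequality $\tilde M_n(\tilde a_n)\ge\tilde M_n(0)$ gives $\tilde a_n=O(\epsilon_n)$. Then $\tilde M_n(\tilde a_n)\ge\tilde M_n(a_n^*)$ gives $\tilde a_n-a_n^*=o(\epsilon_n)$. Comparing the values at $\tilde a_n$ and $-b_n$ gives the second expansion in (3.3). The remaining assertions follow from the central limit theorem and the Hartman–Wintner theorem for the variables $f'(X_j)$. ∎

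Part (a) contains [15, Theorem 2.2] and needs no bias condition. The hypotheses of [15, Theorems 3.1 and 3.2] imply those of part (b). Under them, (1.3) improves to $O(T_n^{1/2}+h_n)$ for $a_n$ and to $O(T_n+h_n^2)$ for $\mathrm{DISE}_n(a_n)$. The terms in $h_n$ disappear for even kernels.

To reach densities outside $H^1$, we need a bound that is uniform in the bandwidth.

**LEMMA 3.2.** *Assume (K), $k\ge0$ and $J=\infty$. If $L\ge1$ and $\mathcal H_L=\{h\in(0,1]:J_h\le L\}$ is nonempty, then*

$$nE\sup_{h\in\mathcal H_L}(P_ng_h')^2\le CL^{5/4},$$

*where $C$ does not depend on $n$ or $L$.*

PROOF. The function $h\mapsto J_h$ is continuous and tends to infinity at $0$. So $\mathcal H_L$ has a least element $\ell$, and $q_\ell\le CL^{1/4}$ by (2.5).

Fix $s_0>0$ such that $k\ge1/2$ on $[-s_0,s_0]$. Write $f=f_1+f_2$, where $f_1$ has Fourier transform $\varphi(t)1_{\{|\ell t|\le s_0\}}$. With $u=f_1'$ and $v_h=K_h'*f_2$, we have

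$$P_ng_h'=(P_n-P)(K_h*u)+(P_n-P)v_h .$$

By (3.2), the first term is at most $\|U_n[u]\|_*$ in absolute value. Also $\|u\|^2+\ell^2\|u'\|^2\le CJ_\ell\le CL$. Lemma 3.1(ii) gives the required bound for this term.

For the second term we use Glaeser's inequality [7]: a nonnegative $C^2$ function $\chi$ on $\mathbf R$ satisfies $\chi'^2\le2\|\chi''\|_\infty\chi$. Applied to $\chi(s)=s^4k(s)$, it shows that $s^2\sqrt{k(s)}$ is Lipschitz. Hence $|(\sqrt k)'(s)|\le Cs^{-2}$ almost everywhere. Writing $\lambda_i=\ell/h_i$, we obtain

$$\{k(h_1t)-k(h_2t)\}^2\le C\frac{(\lambda_1-\lambda_2)^2}{(\ell t)^2}\{k(h_1t)+k(h_2t)\}.$$

The Fourier transform of $f_2$ is supported in $|\ell t|\ge s_0$. So for $h_1,h_2\in\mathcal H_L$, Parseval's identity gives

$$\|v_{h_1}-v_{h_2}\|^2+\ell^2\|v_{h_1}'-v_{h_2}'\|^2\le CL(\lambda_1-\lambda_2)^2 .$$

The same holds for $h_2=\infty$, with $v_\infty=0$ and $\lambda_2=0$.

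By (2.4), the continuous process $Y(\ell/h)=\sqrt n(P_n-P)v_h$, indexed by a subset of $[0,1]$, satisfies $Y(0)=0$ and

$$E\{Y(\lambda_1)-Y(\lambda_2)\}^2\le Cq_\ell L(\lambda_1-\lambda_2)^2 .$$

Chain along nets of mesh $2^{-i}$ in the index set, each with $O(2^i)$ points. This gives

$$(E\sup Y^2)^{1/2}\le C(q_\ell L)^{1/2}\sum_{i\ge0}2^{i/2}2^{-i}\le CL^{5/8}.\qquad∎$$

**THEOREM 3.2.** *Assume (K), $k\ge0$ and $h_n\to0$. Suppose that, for some $\beta<1/2$, $h_n\ge n^{-\beta}$ for all large $n$. Then, for every density $f\in L^2$,*

$$\limsup_n\frac{\pm a_n}{\sqrt{2T_n}}=\sigma\quad\text{a.s.}$$

*If $f\notin H^1$, then $J_{h_n}\to\infty$ and, for every $\gamma<3/8$,*

$$a_n=o\big(J_{h_n}^{-\gamma}T_n^{1/2}\big)\quad\text{a.s.}\tag{3.7}$$

PROOF. If $J<\infty$, apply Theorem 3.1(b), with $K$ as its own majorant.

Let $J=\infty$ and $\theta=1-\gamma>5/8$. For small $h_0$, put $L_0=\inf_{h\le h_0}J_h\ge1$. Divide the bandwidths into the sets on which $2^iL_0\le J_h<2^{i+1}L_0$. Lemma 3.2 gives

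$$nE\sup_{h\le h_0}\Big(\frac{P_ng_h'}{J_h^\theta}\Big)^2\le C\sum_{i\ge0}(2^iL_0)^{5/4-2\theta}\le C_\theta L_0^{5/4-2\theta}.$$

The right side tends to zero as $h_0\to0$. Taking $n=1$, we see that $h\mapsto g_h'(X_1)/J_h^\theta$, extended by zero at $h=0$, is a centred random element of $C[0,h_0]$. By (3.1),

$$\limsup_n\ \sup_{h\le h_0}\frac{|P_ng_h'|}{J_h^\theta\sqrt{2T_n}}\le C_\theta^{1/2}L_0^{5/8-\theta}\quad\text{a.s.}$$

Letting $h_0\to0$ along a sequence gives $P_ng_{h_n}'=o(J_{h_n}^\theta T_n^{1/2})$ a.s. Lemma 2.1 now yields (3.7). The choice $\gamma=0$ gives the first assertion. ∎

For $f\notin H^1$, (3.7) is an upper bound only. We do not claim an exact iterated logarithm constant on the finer scale of (2.12).

## 4. Examples

**EXAMPLE 1.** The normal and logistic kernels satisfy (K) and $k\ge0$. With $h_n=n^{-\alpha}$, $0<\alpha<1$, the shift is therefore asymptotically normal for all square integrable densities exactly when $\alpha\le7/16$. This range includes the customary value $\alpha=1/5$.

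The kernel proportional to $\exp(-y^2-y^4)$ also satisfies (K). By Marcinkiewicz's theorem it is not positive definite. For this kernel, every bandwidth sequence with $h_n\to0$ and $nh_n\to\infty$ fails for some density.

**EXAMPLE 2.** Let $f$ and $K$ be standard normal. Then $J=1/(4\sqrt\pi)$ and $V=1/(6\sqrt3\,\pi)$. For every $h_n\to0$, almost surely,

$$\limsup_n\frac{a_n^2}{T_n}=\frac{16}{3\sqrt3},\qquad\liminf_n\frac{\mathrm{DISE}_n(a_n)}{T_n}=-\frac4{3\sqrt{3\pi}}.$$

For $h_n=n^{-1/5}$, the bound (1.3) gives only $O(n^{-1/10})$ for $a_n$ and $\mathrm{DISE}_n(a_n)$.

**EXAMPLE 3.** Let $f$ be uniform on $[0,1]$ and let $K$ be standard normal. Then $g_h'(x)=K_h(x)-K_h(x-1)$, so that $J_h\sim2K(0)/h$ and $V_h\sim\|K\|^2/h$. If $h_n\to0$ and $\liminf n^{7/16}h_n>0$, Theorem 2.1 gives

$$\sqrt{n/h_n}\;a_n\to N\Big(0,\frac{\sqrt\pi}4\Big),\qquad-n\,\mathrm{DISE}_n(a_n)\to\frac{\sqrt2}4\chi_1^2\quad\text{in law}.$$

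With $h_n=n^{-1/5}$, the shift has order $n^{-3/5}$.

The classical limit theorems used above without further citation, including the convergence of types theorem, can be found in [6] or [14].
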